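# A Short Proof of the Failure of Out-of-Domain Generalization in Dynamical Systems Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a dynamical system (DS) should remain valid in regimes from which no data were collected. Göring et al. (2024) showed that, without structural priors, a perfect fit to the data does not ensure this. Infinitely many $C^1$ vector fields reconstruct the observed basins of a multistable DS exactly, yet have statistical and topological errors of at least $\varepsilon>0$ on the unobserved basins. Their proof inserts new attractors and invokes a separate theorem relating the errors to basin volumes. We give a short, self-contained proof that analyzes neither attractors nor their basins. Its main step is to stop the flow on a small ball. The argument yields one $\varepsilon$ for the whole family, covers every finite time horizon and all tolerances, and makes the original non-transitivity assumption unnecessary.

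## 1. Introduction

Dynamical systems reconstruction (DSR) seeks to recover the evolution law of a system from its time series. Many systems are multistable, and measurements often cover only some of their basins of attraction. Out-of-domain generalization (OODG) is the ability of a reconstructed model to describe the remaining basins as well.

**The non-learnability theorem.** Göring et al. (2024) formalized OODG through a statistical and a topological error. Their main result (Theorem 4.2) says that, among $C^1$ vector fields (VFs), zero training error does not force zero test error. The theorem has since motivated cross-basin benchmarks (Richter & Kilbertus, 2026). Trede et al. (2026) study the related problem of extrapolating in a control parameter.

**Existing arguments.** The only proof we know is the original one. It uses a bump function to insert an attracting equilibrium into a test basin, away from the true attractor, and varies its position (Göring et al., 2024, Appx. E.3). The errors are then estimated through the proof of their Theorem 3.3. That proof separates occupation measures by neighborhoods of attractors, applies a mean-value theorem over the new basin, and compares limit sets in the Hausdorff distance, whose tolerance must be small enough. The resulting bound is attached to each new basin separately.

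A parallel literature studies identifiability. Scholl et al. (2022) show that a $C^p$ equation is determined by data only if these are dense, by adding a function that vanishes on the data. Shumaylov et al. (2025) connect this to topological transitivity. Non-uniqueness alone does not give the theorem, however. Changing the speed of the flow by a positive factor on a small ball away from the attractors produces a different VF with zero topological error.

This raises our question: how much of the dynamics must be understood to make both errors positive at once? Two observations suffice. A point at rest and a moving point have different occupation measures, and a Lyapunov exponent cannot be both zero and negative.

## 2. Dynamical Systems Background

### 2.1. Flows

Let the state space $M\subset\mathbb R^n$ be a compact region, that is, the closure of a bounded open set. We write $\mathcal X^1$ for the $C^1$ VFs whose forward trajectories remain in $M$, and $\Phi_g(t,x)$ for the flow of $g\in\mathcal X^1$. The ground-truth VF is always called $f$.

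### 2.2. Statistical and Topological Quantities

For a horizon $T>0$, the *occupation measure* of the trajectory from $x$ is

$$
\mu^g_{x,T}=\frac1T\int_0^T\delta_{\Phi_g(t,x)}\,dt .
$$

Its *limit set* $\omega(x,\Phi_g)$ consists of its accumulation points as $t\to\infty$. Its *Lyapunov exponents* are

$$
\lambda_i^g(x)=\limsup_{t\to\infty}\frac1t\log\sigma_i\big(D_x\Phi_g(t,x)\big),
$$

where $\sigma_1\le\dots\le\sigma_n$ are the singular values. Our proof is unchanged if the exponents are instead evaluated on an orbit inside the limit set.

## 3. The Framework for OODG in DSR

The definitions in this section are those of Göring et al. (2024).

### 3.1. Training and Test Domains

A DS is *multistable* if, up to a null set, $M$ is the disjoint union of at least two open, forward-invariant basins of attraction. Some of them form $M_{\rm train}$, which contains the data $\mathcal D$. The others, of which there is at least one, form $M_{\rm test}$. We will use only that these two sets are disjoint, that $M_{\rm train}$ is forward-invariant, and that $M_{\rm test}$ contains a ball.

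### 3.2. Errors

The sliced Wasserstein-1 distance $\mathrm{SW}_1(\mu,\nu)$ is the Wasserstein-1 distance between the images of $\mu$ and $\nu$ under $y\mapsto\xi^\top y$, averaged over uniformly distributed unit vectors $\xi$ (Bonneel et al., 2015).

**Definition 3.1.** The *statistical error* of $g$ on $U\subseteq M$ is

$$
\mathcal E^U_{\rm stat}(\Phi_g)=\int_U \mathrm{SW}_1\big(\mu^f_{x,T},\mu^g_{x,T}\big)\,dx .
$$

**Definition 3.2.** Given tolerances $\varepsilon_\lambda,\varepsilon_H>0$, the *topological error* $\mathcal E^U_{\rm top}(\Phi_g)$ is the volume fraction of points $x\in U$ at which at least one of the following conditions fails:

- (i) $\operatorname{sgn}\lambda_i^g(x)=\operatorname{sgn}\lambda_i^f(x)$ for all $i$;
- (ii) $|\lambda_n^g(x)-\lambda_n^f(x)|\,/\,|\lambda_n^f(x)|<\varepsilon_\lambda$;
- (iii) the Hausdorff distance between $\omega(x,\Phi_g)$ and $\omega(x,\Phi_f)$ is less than $\varepsilon_H$.

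In (ii) we read $0/0$ as $0$, so that the ground truth has zero error. A statement about $\mathcal E_{\rm gen}$ is a statement about both errors.

### 3.3. Learnability

**Definition 3.3.** For a hypothesis class $\mathcal H$, the problem $(\mathcal H,\mathcal D)$ is *strictly learnable* if every $g\in\mathcal H$ with $\mathcal E^{M_{\rm train}}_{\rm gen}(\Phi_g)=0$ also has $\mathcal E^{M_{\rm test}}_{\rm gen}(\Phi_g)=0$.

## 4. Results

### 4.1. Non-Learnability Without Priors

**Theorem 4.1.** *Let $f\in\mathcal X^1$ be multistable. There is an infinite family $G\subset\mathcal X^1$ with the following property. For every $T>0$ there is an $\varepsilon>0$ such that, for all $g\in G$ and all tolerances,*

$$
\mathcal E^{M_{\rm train}}_{\rm gen}(\Phi_g)=0
\qquad\text{and}\qquad
\mathcal E^{M_{\rm test}}_{\rm gen}(\Phi_g)\ge\varepsilon .
$$

*In particular, $(\mathcal X^1,\mathcal D)$ is not strictly learnable.*

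*Proof.* See Appx. A.1. ∎

This contains Theorem 4.2 of Göring et al. (2024), which assumes in addition that the flow is not topologically transitive on $M_{\rm test}$.

### 4.2. Why Stopping the Flow Suffices

Take a ball $K\subset M_{\rm test}$ on which $f\neq0$, and a smooth bump function $\Lambda$ that is supported inside $M_{\rm test}$ and equals $1$ on $K$. Set

$$
g=(1-\Lambda)f. \tag{1}
$$

No training trajectory is affected. Points of $K$ move under $f$ and rest under $g$, so the statistical error is positive. Their exponents under $g$ are zero, so the sign condition (i) fails wherever $\lambda_n^f\ne0$. Neither effect depends on the shape of $\Lambda$ outside $K$, which gives infinitely many models with a common lower bound.

This is the whole argument when $\lambda_n^f\neq0$ on $K$, as for hyperbolic equilibria and chaotic attractors. To cover the remaining systems, we allow one alternative, a linear contraction of $K$ with exponents $-1$. At each point, the true sign agrees with at most one of the two candidates. One of them is therefore wrong on at least half of $K$.

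We retain the bump-function gluing of Göring et al., and the contraction is a special case of their inserted equilibrium. Stopping a flow by a scalar factor is a standard device in DS theory. The choice between two incompatible candidates is the familiar two-point argument for statistical lower bounds (see Tsybakov, 2009, Ch. 2).

Although it is not needed for the theorem, the same construction shows that the error persists over long horizons.

**Corollary 4.2.** *If $f$ does not vanish identically on the interior of $M_{\rm test}$, then $G$ can be chosen so that one $\varepsilon$ works for all $T\ge1$.*

*Proof.* See Appx. A.2. ∎

## 5. Discussion

The non-learnability theorem is a local statement: one ball of the test domain, on which the model's flow is explicit, accounts for both errors. Comparing signs of exponents replaces the analysis of limit sets and removes any restriction on the tolerances. Comparing a resting point with a moving one replaces the analysis of basins. Keeping all models identical on the ball makes the bound uniform.

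The argument relies on the freedom to alter a VF on a ball and nowhere else. Polynomial libraries do not have this freedom. Like the original theorem, ours asserts that non-generalizing models exist, and leaves open how often a given training algorithm selects one.

## A. Proofs

### A.1. Proof of Theorem 4.1

Pick $p$ in the interior of $M_{\rm test}$, with $f(p)\ne0$ if possible. Let $K\subsetneq K'$ be closed balls of positive radius about $p$, both inside that interior. The two sets

$$
P_s=\{x\in K:\operatorname{sgn}\lambda_n^f(x)=-s\},\qquad s\in\{0,1\},
$$

are disjoint, so we can fix $s$ with $\operatorname{vol}(P_s)\le\frac12\operatorname{vol}(K)$. Let $G$ consist of all $C^1$ VFs with

$$
g(x)=s\,(p-x)\ \text{ on }K,\qquad g=f\ \text{ outside }K'.
$$

One member is $(1-\Lambda)f+\Lambda\,s\,(p-x)$, where $\Lambda$ is smooth, equals $1$ on $K$ and vanishes outside $K'$. Adding any smooth VF supported in $K'\setminus K$ gives another, so $G$ is infinite. Each $g\in G$ equals $f$ near $\partial M$, so its trajectories cannot leave $M$, and $G\subset\mathcal X^1$. For all $g\in G$, $x\in K$ and $t\ge0$,

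$$
\Phi_g(t,x)=p+e^{-st}(x-p)\in K,\qquad \lambda_n^g(x)=-s. \tag{2}
$$

**Training error.** True trajectories from $M_{\rm train}$ stay in $M_{\rm train}$, hence in the open complement of $K'$, where $g=f$. They are therefore also trajectories of $g$, with the same linearization, and both training errors vanish.

**Topological error.** By (2), the sign condition (i) fails on $K\setminus P_s$. Hence

$$
\mathcal E^{M_{\rm test}}_{\rm top}(\Phi_g)\ge\frac{\operatorname{vol}(K)}{2\operatorname{vol}(M_{\rm test})}>0. \tag{3}
$$

**Statistical error.** By (2), the function $d(x)=\mathrm{SW}_1(\mu^f_{x,T},\mu^g_{x,T})$ on $K$ is the same for all $g\in G$. It is continuous, since trajectories on $[0,T]$ depend continuously on $x$, and coupling equal times bounds $\mathrm{SW}_1$ by the uniform distance between trajectories.

There is a point $q\in K$ at which exactly one of $f$ and $g$ vanishes. If $f(p)\ne0$, take $q=p$. Otherwise $f=0$ near $K$, so $P_0=K$ and $s=1$, and any $q\in K\setminus\{p\}$ will do.

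Thus one of the two trajectories from $q$ has occupation measure $\delta_q$, and the other is not constant. There is only one coupling with a point mass, so any trajectory $\gamma$ with occupation measure $\mu$ satisfies

$$
\mathrm{SW}_1(\mu,\delta_q)
=\frac1T\int_0^T\mathbb E_\xi\big|\xi^\top(\gamma(t)-q)\big|\,dt
=\frac{\kappa}{T}\int_0^T\|\gamma(t)-q\|\,dt, \tag{4}
$$

where $\kappa=\mathbb E|\xi_1|>0$. Hence $d(q)>0$, and by continuity

$$
\mathcal E^{M_{\rm test}}_{\rm stat}(\Phi_g)\ge\int_K d(x)\,dx>0. \tag{5}
$$

The bounds in (3) and (5) depend neither on $g$ nor on the tolerances. Let $\varepsilon$ be the smaller one. ∎

### A.2. Proof of Corollary 4.2

Now $f(p)\neq0$, so no true trajectory rests at $p$. By compactness,

$$
m=\min_{y\in M}\int_0^1\|\Phi_f(t,y)-p\|\,dt>0 .
$$

In Appx. A.1, choose $K$ of radius at most $m/4$. Let $x\in K$ and $T\ge1$. The interval $[0,T]$ contains $\lfloor T\rfloor\ge T/2$ consecutive unit intervals. Formula (4), which holds for any point mass, therefore gives $\mathrm{SW}_1(\mu^f_{x,T},\delta_p)\ge\kappa m/2$.

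The trajectory of $g$ stays in $K$, so (4) also gives $\mathrm{SW}_1(\mu^g_{x,T},\delta_p)\le\kappa m/4$. By the triangle inequality, $d\ge\kappa m/4$ on $K$. The bound in (5) is thus at least $\kappa m\operatorname{vol}(K)/4$, and the bound in (3) does not involve $T$. ∎
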